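# Global Convergence of Adjoint-Optimized Neural Navier–Stokes Equations in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural network terms in fluid models are fitted to data by gradient descent, with the gradient computed from an adjoint equation. The known global convergence theory requires a globally Lipschitz nonlinearity, which keeps the adjoint bounded during training. For the three-dimensional Navier–Stokes equations no such bound is available, and the solution may become singular. We prove that training converges nevertheless, without any assumption of regularity or smallness on the flow. The force is an infinitely wide sinusoidal network with an explicit initialization, and the target is an arbitrary square integrable, divergence-free field. For the least squares loss, the error in a weak norm, averaged over the training time, decays at a polynomial rate. The constant is polynomial in the inverse viscosity and the time horizon. Outside a set of training times of finite logarithmic measure, the velocity converges strongly in $L^q$ for every $q<2$. With a slightly superquadratic loss it converges in $L^2$, and the network recovers the missing force. The proof does not estimate the adjoint. It bounds the gradient from below by means of a quantitative partial regularity theorem.

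## 1 Introduction

Much of the interest in partial differential equations (PDEs) with neural network (NN) terms comes from fluid mechanics, where a network stands in for missing physics and is fitted to flow data [6, 16]. The fit is computed by gradient descent, and each gradient is obtained from an adjoint PDE. The loss is a non-convex function of the network output, so it is not clear that this procedure reaches the data.

Sirignano, MacArt and Spiliopoulos [17] proved that it does for linear elliptic equations. Riedl, Sirignano and Spiliopoulos [14] treated semilinear parabolic equations $\partial_tu+\mathcal Lu-q(u)=g_\theta(t,x)$ with bounded $q_u$ and $q_{uu}$. They showed that, at infinite width, the solution converges weakly to the target. Their proof rests on a bound for the adjoint that is uniform in the training time and comes from the bound on $q_u$. The recent convergence theorem for physics-informed networks in [18] also assumes a nonlinearity with bounded derivatives.

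This approach does not reach the three-dimensional Navier–Stokes equations. Their linearization contains $\nabla u$ and can amplify perturbations exponentially. The least squares loss controls $u$ only in the space-time norm $L^2$, far below the scaling-critical norm $L^5$, while the force may grow without bound during training. The solution may even cease to be smooth: blow-up under smooth forcing was announced by OpenAI in 2026, see [12] for a simplified proof. In optimal control, singularities are avoided by replacing the least squares loss with a norm that implies regularity [4]. We keep the least squares loss and allow singularities.

Let $D=(\mathbb R/2\pi\mathbb Z)^3$ and $D_T=(0,T)\times D$. We consider

$$\partial_tu-\nu\Delta u+(\bar u\cdot\nabla)u+\nabla\pi=g,\qquad \nabla\cdot u=0,\qquad u(0)=f. \tag{1.1}$$

Here $\bar u=\rho_\varepsilon*u$ is a spatial mollification at width $\varepsilon\in[0,1]$. For $\varepsilon=0$ we set $\bar u=u$, and (1.1) is the Navier–Stokes system. For $\varepsilon>0$ it is Leray's globally well-posed approximation [13], which plays the role of a solver with resolution $\varepsilon$. The force is the network

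$$g^N_\theta(t,x)=\frac{\sqrt2}{N^\beta}\sum_{i=1}^Nc^i\cos(\omega^it+k^i\cdot x+b^i),\qquad \beta\in(1/2,1). \tag{1.2}$$

The parameters $\theta=(c^i,\omega^i,b^i)_i$, with $c^i\in\mathbb R^3$, are trained. The wave vectors $k^i\in\mathbb Z^3$ stay fixed to preserve periodicity. Given a target $h$, the loss is

$$\mathcal J=\frac1p\int_{D_T}|u-h|^p\,dx\,dt,\qquad 2\le p\le3. \tag{1.3}$$

The main case is $p=2$. Write $e=u-h$ and $e_p=|e|^{p-2}e$. The $L^2$ gradient of $\mathcal J$ with respect to $g$ is the divergence-free solution of the adjoint equation

$$-\partial_t\hat u-\nu\Delta\hat u-(\bar u\cdot\nabla)\hat u+\rho_\varepsilon*(\hat u_j\nabla u_j)+\nabla\hat\pi=e_p,\qquad\hat u(T)=0. \tag{1.4}$$

The parameters follow $\frac{d}{d\tau}\theta=-N^{2\beta-1}\nabla_\theta\mathcal J$. A variable learning rate would only reparametrize the training time $\tau$. As $N\to\infty$, the network follows

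$$\frac d{d\tau}g_\tau=-T_B\hat u_\tau,\qquad g_0=0, \tag{1.5}$$

where $T_B$ is the integral operator of the neural tangent kernel $B$ [10]. The initialization is specified in Assumption 2.2 by two exponents $m,s$ and a weight $W$, of which $W_0$ is an explicit choice. We measure the size of the problem by

$$\Lambda=2+\nu+\nu^{-1}+T+T^{-1}+\|f\|_{L^2(D)}+\|h\|_{L^p(D_T)}.$$

**Theorem 1.1 (Global convergence, uniformly in the resolution).** *Let Assumptions 2.1 and 2.2 hold, let $\mathcal T\ge1$, and let $0\le\varepsilon\le1/\mathcal T$. If $\varepsilon=0$, suppose that (1.5) can be solved on $[0,\mathcal T]$ with strong solutions $u_\tau$.*

*(a) If $p=2$, then, with $\gamma=1/(1200s)$ and $C_0=C_0(m,s,\rho)$,*

$$\frac1{\mathcal T}\int_0^{\mathcal T}\|u_\tau-h\|_{H^{-1}(D_T)}\,d\tau\le C_0\Lambda^{C_0}\,\mathcal T^{-\gamma}.$$

*(b) If $W=W_0$, then for all $q\in[1,p)$ and $\delta>0$ there is $C_{q,\delta}$, independent of $\mathcal T$ and $\varepsilon$, such that*

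$$\int_1^{\mathcal T}\mathbf 1\{\|u_\tau-h\|_{L^q(D_T)}>\delta\}\,\frac{d\tau}\tau\le C_{q,\delta}.$$

This uniformity allows us to continue training past singularities. Let $g^\varepsilon$ denote the solution of (1.5). We call $g$ a *Leray trajectory* if $g^{\varepsilon_n}_\tau\to g_\tau$ in $L^2(D_T)$, locally uniformly in $\tau\in[0,\infty)$, for some $\varepsilon_n\downarrow0$. Since weak solutions need not be unique, we put

$$\mathcal E_X(g)=\inf\{\|u-h\|_{X(D_T)}: u\text{ is a Leray–Hopf solution with force }g\text{ and datum }f\}.$$

If $g$ has a strong solution, this is the error of that solution, by weak-strong uniqueness.

**Theorem 1.2 (Global convergence for the Navier–Stokes equations).** *Let Assumptions 2.1 and 2.2 hold. Leray trajectories exist, and they coincide with the solution of (1.5) for $\varepsilon=0$ as long as the latter exists. Every Leray trajectory has the following properties.*

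*(a) If $p=2$, then $\mathcal T^{-1}\int_0^{\mathcal T}\mathcal E_{H^{-1}}(g_\tau)\,d\tau\le C_0\Lambda^{C_0}\mathcal T^{-\gamma}$ for all $\mathcal T\geq1$.*

*(b) If $W=W_0$, there is a set $E\subset[1,\infty)$ with $\int_Ed\tau/\tau<\infty$ such that, for every $q\in[1,p)$,*

$$\mathcal E_{L^q}(g_\tau)\to0\qquad\text{as }\tau\to\infty,\ \tau\notin E.$$

*(c) If $W=W_0$ and $p>2$, the missing force is recovered along the same times. With $\mathbb P$ the Leray projection,*

$$\mathbb Pg_\tau\to\partial_th-\nu\Delta h+\mathbb P\nabla\cdot(h\otimes h)\qquad\text{in distributions.}$$

### 1.1 Contributions

To our knowledge, these are the first global convergence results for gradient-based training through the three-dimensional Navier–Stokes equations. The target need not be regular or solve any equation. By part (a), weak accuracy $\delta$ is reached within a training time polynomial in $1/\delta$, $1/\nu$ and $T$, however large the adjoint becomes. The main new tool is Proposition 2.5, a lower bound for the gradient that does not deteriorate near a singularity.

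**Remark 1.3 (Scope).** Unlike [14], we use a specific class of networks and allow exceptional training times. We do not prove that $\mathcal J$ itself tends to zero, because the residual could concentrate on sets of vanishing measure. The exponent $\gamma$ is very small. We bound continuous training time, and give no bound on the width or on the number of discrete steps.

### 1.2 Organization

Section 2 contains the assumptions, the basic properties of the dynamics and the gradient inequality. Section 3 describes the function space of the network. Sections 4 and 5 prove the partial regularity estimates. Section 6 derives the gradient inequality, and Section 7 proves the theorems.

### 1.3 Notation

The mollifier $\rho\ge0$ is smooth, even, supported in the unit ball and has integral one. We write $L^aX$ for $L^a$ in time with values in a space $X$, and $\|\cdot\|_q$ for spatial $L^q$ norms. Repeated indices are summed. The space $H^{-1}(D_T)$ is the dual of the $H^1(D_T)$ functions that vanish at $t=0,T$. We put $\langle k\rangle=(1+|k|^2)^{1/2}$, $Q_r=(-r^2,0)\times B_r$, and

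$$\|z\|_{\mathcal X^{m,s}}=\|z\|_{H^m(\mathbb R;L^2(D))}+\|z\|_{L^2(\mathbb R;H^s(D))}.$$

The letter $C$ denotes a quantity bounded by $C_0\Lambda^{C_0}$ for some $C_0=C_0(m,s,\rho)$. Exponents $c_m$ depend only on $m$. Both may change from line to line. Standard facts on strong and Leray–Hopf solutions are taken from [13, 15].

## 2 Discussion of the Main Results

### 2.1 Assumptions

**Assumption 2.1 (PDE).** The datum $f\in C^\infty(D)$ and the target $h\in L^p(D_T)$ are divergence free.

**Assumption 2.2 (Neural network).** Fix integers $m\ge2$ and $s\ge s_0(m)$. Let $W$ be an even measurable function on $\mathbb R\times\mathbb Z^3$ with $W_0\le W\le W_1$, where

$$W_0^2=\frac{\omega^{2m}+\langle k\rangle^{2s}}{\omega^2+\langle k\rangle^4},\qquad W_1^2=\omega^{2m-2}+\langle k\rangle^{2s-4}.$$

The neurons are initialized independently and identically, and $c$, $b$, $(\omega,k)$ are independent. The vector $c$ is bounded, with mean zero and identity covariance. The phase $b$ is uniform on $[0,2\pi]$. The pair $(\omega,k)$ has density proportional to $W^{-2}$.

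The threshold $s_0(m)$ is the largest of finitely many lower bounds on $s$ met in the proofs. Thus the temporal frequencies have heavier tails than the spatial ones.

### 2.2 Well-Posedness of the Training Dynamics

Let $\mathcal H$ be the reproducing kernel Hilbert space of $B$. It is compactly embedded in $L^2(D_T)$. As in [14], set

$$\mathcal Q=(\hat u,T_B\hat u)_{L^2(D_T)}=\|T_B\hat u\|_{\mathcal H}^2.$$

A solution of (1.1) is *strong* if it belongs to $\mathcal S=H^1L^2\cap L^2H^2$.

**Lemma 2.3.** *For $\varepsilon>0$, equation (1.5) has a unique solution in $C^1([0,\infty);\mathcal H)$. If a solution $g^0$ for $\varepsilon=0$ exists on $[0,\mathcal T]$, it is unique and $g^\varepsilon\to g^0$ uniformly there. In all cases,*

$$\frac d{d\tau}\mathcal J_\tau=-\mathcal Q_\tau,\qquad\int\mathcal Q_\tau\,d\tau\le\mathcal J_0\le C,\qquad\Big\|\frac d{d\tau}g_\tau\Big\|_{\mathcal H}=\mathcal Q_\tau^{1/2},\qquad\|u_\tau\|_{L^p(D_T)}\le C. \tag{2.1}$$

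*Proof.* The bilinear map $(u,v)\mapsto(\bar u\cdot\nabla)v$ is bounded from $\mathcal S\times\mathcal S$ to $L^2(D_T)$. It is norm continuous in $\varepsilon\in[0,1]$, because $H^2\subset C^{1/2}$. The linearization of (1.1) at a strong solution is uniquely solvable in $\mathcal S$. By the implicit function theorem, the pairs $(g,\varepsilon)\in L^2(D_T)\times[0,1]$ that have a strong solution form an open set. On it, $u$ is smooth in $g$, with derivatives continuous in $(g,\varepsilon)$. This set contains all pairs with $\varepsilon>0$.

Since $\mathcal S\subset L^p(D_T)$, the gradient $\hat u$, which solves (1.4) by transposition, is locally Lipschitz in $g$ and continuous in $\varepsilon$. Hence (1.5) is an ordinary differential equation in $\mathcal H$ that depends continuously on $\varepsilon$. The chain rule gives the identities in (2.1). The energy inequality for $g=0$ bounds $u_0$ in $L^{10/3}(D_T)$, so $\mathcal J_0\le C$. By (2.1), the trajectory has finite length on bounded intervals. For $\varepsilon>0$ it can therefore be continued for all $\tau$. ∎

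If $f$ and $h$ do not depend on $x_3$, then neither does $g_\tau$, and two-dimensional regularity makes the dynamics global also for $\varepsilon=0$.

Let $\psi$ be smooth and divergence free, with $\psi(0)=0$. It is the linear response to the force

$$\mathcal L_u\psi=\partial_t\psi-\nu\Delta\psi+(\bar u\cdot\nabla)\psi+(\bar\psi\cdot\nabla)u.$$

Whenever this force lies in $\mathcal H$, the reproducing property gives

$$(e_p,\psi)_{L^2(D_T)}=(\hat u,\mathcal L_u\psi)_{L^2(D_T)}\le\mathcal Q^{1/2}\|\mathcal L_u\psi\|_{\mathcal H}. \tag{2.2}$$

### 2.3 Infinite-Width Neural Network Perspective

The following analogue of [14, Theorem 1.1] transfers Theorem 1.1 to sufficiently wide finite networks.

**Proposition 2.4.** *Fix $\varepsilon>0$ and $\mathcal T<\infty$. As $N\to\infty$, we have $g^N_{\theta_\tau}\to g^\varepsilon_\tau$ in $L^2(D_T)$, uniformly on $[0,\mathcal T]$, in probability. The solutions converge in $\mathcal S$ in the same sense.*

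*Proof.* The network satisfies $\frac d{d\tau}g^N=-T_{B^N_\tau}\hat u(g^N)$, where $B_\tau^N$ is its empirical tangent kernel. The map $\hat u$ is bounded and Lipschitz on a neighborhood of the compact curve $\{g^\varepsilon_\tau:\tau\le\mathcal T\}$. Until $g^N$ leaves this neighborhood, each parameter moves by $O(N^{\beta-1})$. For bounded $c$, the kernel of one neuron is Lipschitz in $(c,\omega,b)$, uniformly in $k$. By the law of large numbers, $B^N_\tau\to B$ in $L^2(D_T\times D_T)$, uniformly up to the exit time. Moreover, $\mathbb E\|g^N_{\theta_0}\|_{L^2}^2=O(N^{1-2\beta})$. Grönwall's inequality gives convergence up to the exit time, and so excludes an exit with probability tending to one. ∎

### 2.4 The Gradient Inequality

By (2.1), $\|g_\tau\|_{\mathcal H}\le C\sqrt\tau$, while $\mathcal Q_\tau^{1/2}$ is of order at most $\tau^{-1/2}$ on average. We therefore need a lower bound for $\mathcal Q^{1/2}$ that decays no faster than $1/\|g\|_{\mathcal H}$. This is the scaling of Cerami's condition in critical point theory [5].

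**Proposition 2.5.** *Let $u$ be a strong solution of (1.1) with force $g\in\mathcal H$ and $\|u\|_{L^p(D_T)}\le C$. Let $R\ge\|g\|_{\mathcal H}$, put $\lambda=R^{1/s}$, and assume $\varepsilon\le\lambda^{-8}$.*

*(a) If $p=2$ and $R\ge C$, then*

$$\|u-h\|_{H^{-1}(D_T)}\le C\lambda^{-1/600}\big(1+R\mathcal Q^{1/2}\big).$$

*(b) Let $W=W_0$, $q\in[1,p)$ and $\delta>0$. There are $R_\delta,c_\delta>0$, independent of $g$ and $\varepsilon$, such that $R\ge R_\delta$ and $R\mathcal Q^{1/2}\le c_\delta$ imply $\|u-h\|_{L^q(D_T)}\le\delta$.*

The proof has three steps.

1. A force of norm $R$ acts essentially at spatial frequencies below $\lambda$. The flow may create far smaller scales, but at most times they are confined to a union of balls of small total surface area (Lemma 5.2).
2. For suitably smoothed fields $\psi$ that avoid these balls, $\|\mathcal L_u\psi\|_{\mathcal H}$ is at most of order $R$ (Lemma 6.2). The network can thus correct the flow outside the balls while leaving it unchanged, to first order, inside them.
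3. Divergence-free fields that avoid a set of small surface area still detect the residual (Lemma 6.1). Small volume would not suffice, since a vortex sheet can induce a potential flow around it.

## 3 Neural Network in the PDE Source Term

Differentiating (1.2) in $c$, $b$ and $\omega$ and averaging over the initialization gives

$$B(t,x,t',x')=(2+tt')\,\mathbb E\cos\big(\omega(t-t')+k\cdot(x-x')\big)\,\mathrm{Id}.$$

**Lemma 3.1.**

*(i) Every $g\in\mathcal H$ is the restriction to $D_T$ of $(\partial_t+1-\Delta)z$ for some $z$ with $\|z\|_{\mathcal X^{m,s}}\le C\|g\|_{\mathcal H}$.*

*(ii) $\|G\|_{\mathcal H}\le C\|G\|_{\mathcal X^{m-1,s-2}}$.*

*(iii) If $W=W_0$, then $\|(\partial_t-\Delta)\psi\|_{\mathcal H}\le C\|\psi\|_{\mathcal X^{m,s}}$.*

*Proof.* Up to a constant, the norm belonging to the stationary factor of $B$ is $\|G\|_W=\|W\mathcal FG\|_{L^2(\mathbb R\times\mathbb Z^3)}$, where $\mathcal F$ is the Fourier transform. By the rules for sums and restrictions of kernels [1], $\mathcal H$ consists of the restrictions of $\sqrt2G_1+tG_2$. Its squared norm is a constant times the least possible value of $\|G_1\|_W^2+\|G_2\|_W^2$. Taking $G_2=0$ gives (ii) and (iii).

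For (i), put $z_i=(\partial_t+1-\Delta)^{-1}G_i$. Since $W\ge W_0$, we have $\|z_i\|_{\mathcal X^{m,s}}\le C\|G_i\|_W$. Choose $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi(t)=t$ on $[0,T]$, and take $z=\sqrt2z_1+\varphi z_2-(\partial_t+1-\Delta)^{-1}(\varphi'z_2)$. ∎

The proof of Proposition 2.5 uses the network only through (2.2) and Lemma 3.1. The substitution $u\mapsto\nu^{-1}u(t/\nu,x)$ changes these statements by factors $C$, because it changes $W_0$ and $W_1$ by such factors. We may therefore assume $\nu=1$ in Sections 4–6.

## 4 A Local Regularity Criterion

One-scale regularity criteria go back to Caffarelli, Kohn and Nirenberg [2], as does the weight $1/|x-x_0|$ used below. Criteria in $L^2L^4$ appear in [8], and criteria with a drift in [11]. We need a drift that is only square integrable in time and a conclusion that is linear in the data, so we give a proof. Constants in this section depend only on $s$ and $\rho$.

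**Lemma 4.1.** *There is $\eta>0$ with the following property. Let $v,w\in L^2H^s(Q_{12})$ and $F\in L^1H^{s-1}(Q_{12})$ be divergence free, with $\partial_tv\in L^2H^2(Q_{12})$. Put $u=v+w$ and let $\varepsilon\le1$. Suppose that*

$$\partial_tv-\Delta v+(\bar u\cdot\nabla)u+\nabla\Pi=F \tag{4.1}$$

*in $Q_{11}$, and that, with norms over $Q_{12}$,*

$$\|v\|_{L^2L^4}+\|w\|_{L^2W^{2,\infty}}+\|F\|_{L^1W^{1,\infty}}+\|\Pi\|_{L^1L^1}\le\eta. \tag{4.2}$$

*Then, for $2\le j\le s$,*

$$\|u\|_{L^2H^j(Q_1)}\le C\big(\|w\|_{L^2H^j(Q_{12})}+\|F\|_{L^1H^{j-1}(Q_{12})}+\|v\|_{L^2(Q_{12})}\big). \tag{4.3}$$

*Proof.* **Step 1: The pressure.** Let $\mathcal R_{ij}=(-\Delta)^{-1}\partial_i\partial_j$ on $\mathbb R^3$ and $\Pi_1=\mathcal R_{ij}(\mathbf 1_{B_{11}}\bar v_iv_j)$. Then $\|\Pi_1\|_2\le C\|v\|_4^2$. The divergence of (4.1) gives

$$-\Delta(\Pi-\Pi_1)=\nabla\cdot\big((\bar u\cdot\nabla)w+(v\cdot\nabla)\bar w\big)\quad\text{in }Q_{11}.$$

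Interior elliptic estimates bound $\nabla(\Pi-\Pi_1)$ by $C\eta$ in $L^1L^4(Q_{10})$. Hence

$$\partial_tv-\Delta v+(\bar u\cdot\nabla)v+\nabla\Pi_1=G,\qquad\|G\|_{L^1L^4(Q_{10})}\le C\eta. \tag{4.4}$$

**Step 2: A weighted energy estimate.** Fix $x_0\in B_6$ and a cutoff $\zeta\in C_c^\infty(B_{10})$ equal to one on $B_9$. Put $d=|x-x_0|$, $V=\zeta v$, $\Phi=\zeta^2/d$, and

$$a(t)=\int\frac{|V|^2}d\,dx,\qquad a_1(t)=\int\frac{|\nabla V|^2}d\,dx.$$

We use the inequalities

$$\int\frac{|V|^2}{d^2}\le2a^{1/2}a_1^{1/2},\qquad\int\frac{|V|^3}{d^2}\le Ca^{1/2}a_1. \tag{4.5}$$

The first follows by parts from $\nabla\cdot((x-x_0)/d^2)=d^{-2}$. The second is a case of the weighted interpolation inequality of [3].

Split $\Pi_1=\Pi_2+\Pi_3$ with $\Pi_2=\mathcal R_{ij}(\bar V_iV_j)$. The function $\Pi_3$ is harmonic in $B_8$, so $\|\Pi_3\|_{C^1(B_7)}\le C\|v\|_4^2$. The distribution $\Delta\Phi$ is $-4\pi\delta_{x_0}$ plus a bounded function. Testing (4.4) with $\Phi v$ therefore gives

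$$a'+a_1\le C\|v\|_4^2+Ca^{1/2}\|G\|_4+\int\big(|v|^2\bar u+2(\Pi_1-\Pi_3(x_0))v\big)\cdot\nabla\Phi.$$

On $\{d\ge1\}$ we have $|\nabla\Phi|\le C\zeta$. This region contributes at most $Ca^{1/2}(\|v\|_4^2+\|w\|_\infty^2)$ to the integral. The region $\{d<1\}$ contributes at most

$$C\int\frac{|V|^2|\bar V|+|\Pi_2||V|}{d^2}+C\|w\|_\infty\int\frac{|V|^2}{d^2}+C\|v\|_4^2\int\frac{|V|}d.$$

The weight $d^{-2}$ belongs to the Muckenhoupt class $A_1$. Thus $\mathcal R_{ij}$ is bounded on $L^{3/2}(d^{-2}dx)$, and the maximal function, which dominates $\bar V$, is bounded on $L^3(d^{-2}dx)$ [19, Chapter V]. So the first integral is at most $C\int|V|^3d^{-2}$. With (4.5),

$$a'+a_1\le Ca^{1/2}a_1+C\|w\|_\infty a^{1/2}a_1^{1/2}+Ca^{1/2}\big(\|v\|_4^2+\|w\|_\infty^2+\|G\|_4\big)+C\|v\|_4^2.$$

Start at a time in $(-36,-25)$ at which $\|v\|_4\le\eta$, so that $a\le C\eta^2$. As long as $a$ is small, the first term is absorbed on the left. Young's and Grönwall's inequalities then give $\sup a+\int a_1\,dt\le C\eta^2$. For small $\eta$, this persists up to $t=0$ by continuity. Thus

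$$\sup_{t>-25}\ \sup_{x_0\in B_6}\int_{B_6}\frac{|v|^2}{|x-x_0|}\,dx+\|v\|_{L^2H^1(Q_5)}^2\le C\eta^2. \tag{4.6}$$

**Step 3: A bound in $L^2L^\infty$.** By (4.6) and Schur's test with the function $|v|$, the operator $|v|(-\Delta)^{-1}|v|$ has norm at most $C\eta^2$ on $L^2(B_6)$. Equivalently, $\int_{B_6}|v|^2\phi^2\le C\eta^2\|\nabla\phi\|_2^2$. By Jensen's inequality,

$$\int|\bar v|^2\phi^2\le C\eta^2\|\nabla\phi\|_2^2\qquad\text{for }\phi\in H^1_0(B_5). \tag{4.7}$$

The vorticity $\Omega=\operatorname{curl}v$ solves

$$\partial_t\Omega-\Delta\Omega+\operatorname{curl}Y=\operatorname{curl}\big(F-(\bar w\cdot\nabla)w\big),\qquad Y=(\bar u\cdot\nabla)v+(\bar v\cdot\nabla)w.$$

The right side is at most $C\eta$ in $L^1L^2(Q_5)$. Let $\xi$ be a cutoff that equals one on $Q_4$ and vanishes near the parabolic boundary of $Q_5$. Apply (4.7) to $\phi=\xi\nabla v$, and use (4.6) and the div-curl identity. This gives

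$$\|\xi Y\|_2^2\le C\eta^2\big(\|\nabla(\xi\Omega)\|_2^2+\|v\|_{H^1(B_5)}^2\big)+C\|w\|_{W^{1,\infty}}^2\big(\|\xi\Omega\|_2^2+\eta^2\big).$$

Test the vorticity equation with $\xi^2\Omega$, absorb the gradient term and apply Grönwall's inequality. We obtain $\|\nabla\Omega\|_{L^2(Q_4)}\le C\eta$. Since $-\Delta v=\operatorname{curl}\Omega$, it follows that $\|v\|_{L^2H^2(Q_3)}\le C\eta$, and hence

$$\|u\|_{L^2L^\infty(Q_3)}\le C\eta. \tag{4.8}$$

**Step 4: Higher derivatives.** Let $\mathsf D$ be the bracket in (4.3), and put $X(r)=\|v\|_{L^2H^j(Q_r)}$. Fix $1\le r<r'\le2$ and $\delta=(r'-r)/3$. Let now $\xi$ be a cutoff between $Q_{r+\delta}$ and $Q_{r+2\delta}$. Then

$$(\partial_t-\Delta)(\xi\Omega)=\xi\operatorname{curl}\big(F-\partial_i(\bar u_iu)\big)+(\partial_t\xi+\Delta\xi)\Omega-2\partial_i(\partial_i\xi\,\Omega).$$

The energy estimate for the heat equation bounds $\xi\Omega$ in $L^2H^{j-1}$ by the $L^1H^{j-2}$ norm of the first term and the $L^2H^{j-3}$ norms of the others. With interior elliptic estimates and interpolation,

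$$X(r)\le C\|\bar u\otimes u\|_{L^1H^j(Q_{r+2\delta})}+C\delta^{-C}\big(\|\bar u\otimes u\|_{L^1L^2(Q_2)}+\|v\|_{L^2H^{j-1}(Q_{r'})}+\mathsf D\big).$$

Considering the cases $\varepsilon\le\delta$ and $\varepsilon>\delta$ separately, we have

$$\|\bar u\|_{H^j(B_{r+2\delta})}\le\|u\|_{H^j(B_{r'})}+C\delta^{-j}\|u\|_{L^2(B_3)}.$$

By Moser's product inequality and (4.8), the two norms of $\bar u\otimes u$ are at most $C\eta(X(r')+\delta^{-j}\mathsf D)$ and $C\mathsf D$. Interpolate $H^{j-1}$ between $L^2$ and $H^j$ and take $\eta$ small. Then

$$X(r)\le\tfrac12X(r')+C(r'-r)^{-C}\mathsf D.$$

Since $X(2)<\infty$, iteration along a geometric sequence of radii [7, Lemma 6.1] gives $X(1)\le C\mathsf D$. ∎

## 5 PDE Considerations

In Sections 5 and 6 we work under the hypotheses of Proposition 2.5, with $\lambda\ge C$. We put

$$\Gamma=\lambda^{1/100},\qquad K=\lambda/\Gamma.$$

### 5.1 Splitting of the Velocity

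Take $z$ from Lemma 3.1(i) and replace it by $\mathbb Pz$. Then

$$(\partial_t-\Delta)(u-z)=z-\mathbb P(\bar u\cdot\nabla)u. \tag{5.1}$$

We first record the qualitative regularity of $u$. As $s\ge2m$, we have $g\in H^jH^{2(m-1-j)}$ for $0\le j<m$, and

$$\|\partial_t^{m-1}g\|_{L^2(D_T)}\le CR. \tag{5.2}$$

In particular $g\in L^2H^2$, so the strong solution $u$ lies in $C([0,T];H^3)$ and is bounded. Bootstrapping in (5.1) gives $u\in L^2H^s$ away from $t=0$. Induction in (1.1) then gives $u\in H^jH^{2(m-j)}$ away from $t=0$, for $j\le m$. We use only that these norms are finite.

Let $S$ be a smooth Fourier cutoff at scale $\lambda$, equal to one for $|k|\le\lambda$ and to zero for $|k|\ge2\lambda$. Define

$$w=Su+(1-S)z,\qquad v=u-w=(1-S)(u-z).$$

The loss and the norm of the network control $w$. The part $v$ carries the small scales created by the flow. By (5.1), it solves (4.1) with

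$$F=S\mathbb P(\bar u\cdot\nabla)u+(1-S)z,\qquad\Pi=(-\Delta)^{-1}\partial_i\partial_j(\bar u_iu_j).$$

Put $M(t)=1+\|u(t)\|_2^2+R^{-2}\|z(t)\|_{H^s}^2$, so that $\int_0^TM\le C$.

**Lemma 5.1.** *For $0\le j\le s$ and almost every $t$,*

$$\|v\|_2+\lambda^{-j}\|w\|_{H^j}\le CM^{1/2},\qquad\|F\|_{H^j}\le C\lambda^{j+5/2}M,\qquad\|F\|_{W^{j,1}}\le C\lambda^{j+1}M. \tag{5.3}$$

*For almost every $t_0$ and every $t_1>t_0$,*

$$\int_{t_0}^{t_1}\|\nabla v\|_2^2\,dt\le CM(t_0)+C\lambda^5\Big(\int_{t_0}^{t_1}M\,dt\Big)^2. \tag{5.4}$$

*Finally, $\|v\|_{L^1(D_T)}\le C\lambda^{-1/2}$.*

*Proof.* We have $\|(1-S)z\|_{H^j}\le C\lambda^jM^{1/2}$ and $\|\bar u\otimes u\|_1\le M$. The kernel of $S\mathbb P\nabla$ has $L^1$ norm at most $C\lambda$. Bernstein's inequalities now give (5.3).

By interpolation, $\|\nabla w\|_\infty\le C\lambda^{5/2}M^{1/2}$. Testing (4.1) with $v$ on the torus gives

$$\tfrac12\tfrac d{dt}\|v\|_2^2+\|\nabla v\|_2^2=\big(F-(\bar u\cdot\nabla)w,v\big)\le C\lambda^{5/2}M\|v\|_2,$$

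which implies (5.4).

For the last claim, choose $t_0<1/\lambda$ with $M(t_0)\le C\lambda$. The interval $(0,t_0)$ contributes at most $C\lambda^{-1/2}$. After $t_0$, apply $1-S$ to (5.1) and use Duhamel's formula. Only frequencies above $\lambda$ occur, so $v(t_0)$ and $(1-S)z$ contribute at most $C\lambda^{-3/2}$. The part of $e^{t\Delta}(1-S)\mathbb P\nabla$ at frequency $2^n\lambda$ has a kernel of $L^1$ norm at most $C2^n\lambda e^{-c4^n\lambda^2t}$, with an absolute $c>0$. Integrating in $t$ and summing over $n\ge0$ shows that the nonlinear term contributes at most $C/\lambda$. ∎

We apply Lemma 4.1 at two scales $1/\kappa$. Take the time intervals $I$ of a grid of mesh $\kappa^{-2}$, and a maximal $1/\kappa$-separated set of centers $x_\alpha\in D$. The open balls $B(x_\alpha,1/\kappa)$ cover $D$, and the balls $B(x_\alpha,12/\kappa)$ have bounded overlap. With $t_I$ the right endpoint of $I$, put

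$$\tilde v(t,x)=\kappa^{-1}v(t_I+\kappa^{-2}t,\,x_\alpha+\kappa^{-1}x).$$

Rescale $u$ and $w$ in the same way, $\Pi$ with the factor $\kappa^{-2}$, and $F$ with the factor $\kappa^{-3}$. For $\kappa\le\lambda^8$, the rescaled fields solve (4.1) with width $\kappa\varepsilon\le1$. The cylinder $Q_{12}$ corresponds to the time interval $I^*=(t_I-144\kappa^{-2},t_I)$.

### 5.2 Spatial Regularity Outside a Set of Small Surface Area

Take $\kappa=K$. Let $\mu_I$ be the integral of $M$ over $(t_I-288K^{-2},t_I)$. We call $I$ *good* if this larger interval lies in $(0,T)$ and $\mu_I\le\Gamma K^{-2}$. Since $\sum_I\mu_I\le C$, the good intervals cover $(0,T)$ up to a set of measure $C/\Gamma$.

**Lemma 5.2.** *For each good $I$ there is a Lipschitz function $\chi_I:D\to[0,1]$ with*

$$\|1-\chi_I\|_1+\|\nabla\chi_I\|_1\le C\lambda^{-1/10}, \tag{5.5}$$

*such that the set $\mathcal G=\bigcup_II\times\{x:\operatorname{dist}(x,\{\chi_I>0\})\le2/K\}$ satisfies*

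$$\|\nabla^ju\|_{L^2(\mathcal G)}\le C\lambda^{j+3/4},\qquad0\le j\le s-1. \tag{5.6}$$

*Proof.* Fix a good $I$. Apply (5.4), starting from a time before $I^*$ at which $M\le C\Gamma$, and use (5.3) for $w$. This gives

$$\int_{I^*}\big(\|\nabla v\|_2^2+\|u\|_{H^1}^2\big)\,dt\le C\Gamma^7K.$$

Moreover, $\|\Pi\|_1\le C\|u\|_{12/5}^2\le C\|u\|_2^{3/2}\|u\|_{H^1}^{1/2}$, so $\int_{I^*}\|\Pi\|_1\le C\Gamma^3K^{-5/4}$. Rescaling and summing over the centers gives, with norms over $Q_{12}$,

$$\sum_\alpha\big(\|\tilde v\|_{L^2L^2}^2+\|\tilde w\|_{L^2H^4}^2+\|\tilde F\|_{L^1W^{4,1}}\big)\le C\Gamma^9K,$$

$$\sum_\alpha\|\nabla\tilde v\|_{L^2L^2}^2\le C\Gamma^7K^2,\qquad\sum_\alpha\|\tilde\Pi\|_{L^1L^1}\le C\Gamma^3K^{7/4}.$$

Call a center *bad* if (4.2) fails there. If $\|\tilde v\|_{L^2L^2}^2\le K^{-4/5}$ and $\|\nabla\tilde v\|_{L^2L^2}^2\le K^{1/5}$, then

$$\|\tilde v\|_{L^2L^4}^2\le C\|\tilde v\|_{L^2L^2}^{1/2}\|\tilde v\|_{L^2H^1}^{3/2}\le CK^{-1/20}.$$

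Also $H^4\subset W^{2,\infty}$ and $W^{4,1}\subset W^{1,\infty}$. By Chebyshev's inequality, there are at most $C\Gamma^9K^{9/5}$ bad centers. Let $d_I(x)$ be the distance from $x$ to the bad centers, and put

$$\chi_I=\min\{1,(Kd_I-3)_+\}.$$

Each bad center contributes at most $CK^{-2}$ to the left side of (5.5). Since $\Gamma^9K^{-1/5}\le\lambda^{-1/10}$, this proves (5.5).

The part of $\mathcal G$ over $I$ is covered by the cylinders $I\times B(x_\alpha,1/K)$ whose centers are not bad. Apply Lemma 4.1 to each of them and sum the squares, using Minkowski's inequality for $F$. By (5.3), for $j\ge2$,

$$\sum_{\alpha\text{ not bad}}\|\tilde u\|^2_{L^2H^j(Q_1)}\le C\big(K^3\Gamma^{2j}\mu_I+K\lambda^5\Gamma^{2j-2}\mu_I^2\big)\le CK^3\lambda\Gamma^{2j+3}\mu_I.$$

The rescaling multiplies $\int|\nabla^ju|^2$ by $K^{3-2j}$. Summing over $I$ gives $\|\nabla^ju\|_{L^2(\mathcal G)}^2\le C\lambda^{2j+1}\Gamma^3$. For $j=1$, the same display with $j=2$ gives the bound $C\lambda^3\Gamma^5$. The case $j=0$ is immediate. ∎

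### 5.3 Temporal Regularity at Most Times

The pressure transmits fast oscillations from the bad balls to the whole torus. Time derivatives therefore need a separate argument, a quantitative form of Leray's intervals of regularity. Its losses are affordable because $s$ is much larger than $m$.

**Lemma 5.3.** *There is a union $\mathcal I\subset(1/\lambda,T)$ of disjoint intervals of length $\lambda^{-16}$, covering $(0,T)$ up to measure $C/\lambda$, such that*

$$\|\partial_tu\|_{L^2(\mathcal I\times D)}\le CR^{1/m},\qquad\|\partial_t^ju\|_{L^2(\mathcal I;H^1)}\le\lambda^{c_m}R^{j/m}\quad(0\le j<m). \tag{5.7}$$

*Proof.* Take $\kappa=\lambda^8$. Let $\mathcal I$ consist of the intervals $I$ with $I^*\subset(1/\lambda,T)$ and

$$\int_{I^*}\big(\|\nabla v\|_2^2+\lambda^2M\big)\,dt\le\lambda^6\kappa^{-2}.$$

By (5.4), the same integral over $(1/\lambda,T)$ is at most $C\lambda^5$. Hence the complement of $\mathcal I$ has measure at most $C/\lambda$.

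For such an $I$ and every center, Hölder's inequality and rescaling give

$$\|\tilde v\|_{L^2L^4}^2+\|\tilde\Pi\|_{L^1L^1}\le C\kappa\int_{I^*}\big(\|v\|_6^2+\|u\|_6^2\big)\le C\lambda^{-2}.$$

By (5.3) and Sobolev's inequality, $\|\tilde w\|_{L^2W^{2,\infty}}^2+\|\tilde F\|_{L^1W^{1,\infty}}\le C\lambda^8\int_{I^*}M\le C\lambda^{-4}$. So Lemma 4.1 applies at every center, and gives $\|u\|_{L^2(I;H^{2m})}\le\lambda^{c_m}$.

Put $X=1+\|\partial_t^mu\|_{L^2(I\times D)}$. Apply the one-dimensional Gagliardo–Nirenberg inequality to each Fourier mode, and then Hölder's inequality in $k$. This yields

$$\|\partial_t^ju\|_{L^2(I;H^2)}\le\lambda^{c_m}X^{j/m}\qquad(0\le j<m). \tag{5.8}$$

Consequently $\|\partial_t^ju\|_{L^\infty(I;H^2)}\le\lambda^{c_m}X^{(j+1/2)/m}$ for $j\le m-2$. Differentiate $\partial_tu=\mathbb Pg+\Delta u-\mathbb P(\bar u\cdot\nabla)u$ a total of $m-1$ times in $t$. By Leibniz' rule,

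$$X\le\|\partial_t^{m-1}g\|_{L^2(I\times D)}+\lambda^{c_m}X^{1-1/(2m)}.$$

Young's inequality gives $X\le2\|\partial_t^{m-1}g\|_{L^2(I\times D)}+\lambda^{c_m}$. There are at most $T\lambda^{16}$ intervals. By (5.2), for $s\ge s_0(m)$, we obtain $\|\partial_t^mu\|_{L^2(\mathcal I\times D)}\le CR$.

The second bound in (5.7) now follows from (5.8). For the first, note that $|I|\ge R^{-1/m}$, so that

$$\|\partial_tu\|_{L^2(I\times D)}\le CR^{1/m}\big(\|u\|_{L^2(I\times D)}+R^{-1}\|\partial_t^mu\|_{L^2(I\times D)}\big).$$

Summing the squares over $I$ completes the proof. ∎

## 6 The Functional $\mathcal Q$

### 6.1 Sets of Small Surface Area Do Not Hide the Residual

**Lemma 6.1.** *Let $\chi:D\to[0,1]$ be Lipschitz, with $\|1-\chi\|_1+\|\nabla\chi\|_1\le\sigma$ for some $\sigma>0$. For $a\in L^{3/2}(D;\mathbb R^3)$, put*

$$\mathcal D_\chi(a)=\sup\{(a,\phi):\nabla\cdot\phi=0,\ |\phi|\le\chi\}.$$

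*Then, with an absolute constant,*

$$\|\mathbb Pa\|_1\le C\mathcal D_\chi(a)^{1/2}\|a\|_{3/2}^{1/2}+C\sigma^{1/8}\|a\|_{3/2}.$$

*Proof.* We may assume that $\|a\|_{3/2}=1$ and that $\sigma$ is small. By the Hahn–Banach theorem, $\mathcal D_\chi(a)$ is the $L^1$ distance from $\chi a$ to $\{\chi\nabla P:P\in C^\infty(D)\}$. Choose $P$ with $\int\chi|a-\nabla P|\le\mathcal D_\chi(a)+\sigma$.

We do not control the size of $P$, so we pass to the bounded function $Z=\chi e^{i\vartheta P}$, with $\vartheta=\sigma^{3/4}$. It satisfies

$$\|\nabla Z-i\vartheta Za\|_1\le\vartheta\mathcal D_\chi(a)+2\sigma,\qquad\|\nabla Z\|_1\le C\vartheta.$$

Let $Z_0$ be its mean. Poincaré's inequality gives $\|Z-Z_0\|_1\le C\vartheta$, and so $\|Z-Z_0\|_3\le C\vartheta^{1/3}$. Since $|Z|=\chi$ is close to one in $L^1$, we have $|Z_0|\ge1/2$. Therefore

$$\Big\|a-\frac{\nabla Z}{i\vartheta Z_0}\Big\|_1\le C\big(\mathcal D_\chi(a)+\sigma^{1/4}\big).$$

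The projection $\mathbb P$ annihilates gradients and is of weak type $(1,1)$. Hence the same bound holds for $\|\mathbb Pa\|_{L^{1,\infty}}$. Finally, integrating the distribution function shows that $\|y\|_1\le C\|y\|_{L^{1,\infty}}^{1/2}\|y\|_{3/2}^{1/2}$ on $D$. Apply this to $y=\mathbb Pa$. ∎

### 6.2 The Cost of a Correction

Let $\mathcal I^\circ$ be the set of times $t$ for which $[t-\lambda^{-17},t+\lambda^{-17}]$ lies in one good interval of Section 5.2 and in one interval of Lemma 5.3. Its complement in $(0,T)$ has measure at most $C/\Gamma$. A measurable field $\phi$ is *admissible* if it is divergence free, vanishes for $t\notin\mathcal I^\circ$, and satisfies $|\phi(t,\cdot)|\le\chi_I$ on each good interval $I$.

Let $\mathcal M$ be convolution with an even, nonnegative mollifier of radius $\delta_t$ in time and $\delta_x$ in space. Functions are extended by zero outside $(0,T)$. We use two choices:

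- **Choice (a):** $\delta_t=\lambda^{-17}$ and $\delta_x=1/K$. Put $\mathsf K=R\lambda^{-1/4}$.
- **Choice (b)**, for $W=W_0$ and a parameter $A\ge1$: $\delta_t=1/(AR^{1/m})$ and $\delta_x=1/(A\lambda)$. Put $\mathsf K=A^sR$.

**Lemma 6.2.** *In both cases, every admissible $\phi$ satisfies $\|\mathcal L_u\mathcal M\phi\|_{\mathcal H}\le C\mathsf K$.*

*Proof.* Put $\psi=\mathcal M\phi$, and set $A=1$ in case (a). Then

$$|\partial_t^i\nabla^j\psi|+|\partial_t^i\nabla^j\bar\psi|\le C\delta_t^{-i}\delta_x^{-j},\qquad\delta_t^{-1}\le AR^{1/m},\qquad\delta_x^{-1}\le A\lambda.$$

Since $\delta_x+\varepsilon\le2/K$ and $\delta_t\le\lambda^{-17}$, the term $\mathcal N=(\bar u\cdot\nabla)\psi+(\bar\psi\cdot\nabla)u$ involves $u$ only on $\mathcal G\cap(\mathcal I\times D)$. Leibniz' rule, (5.6) and (5.7) give

$$\|\mathcal N\|_{L^2H^{s-2}}\le C\sum_{i+j\le s-1}(A\lambda)^i\lambda^{j+3/4}\le CA^sR\lambda^{-1/4},\qquad\|\mathcal N\|_{H^{m-1}L^2}\le CA^m\lambda^{c_m}R^{1-1/m}.$$

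As $R^{1/m}=\lambda^{s/m}$ and $s\ge s_0(m)$, Lemma 3.1(ii) yields $\|\mathcal N\|_{\mathcal H}\le CA^sR\lambda^{-1/4}$.

In case (a), Lemma 3.1(ii) also gives

$$\|(\partial_t-\Delta)\psi\|_{\mathcal H}\le C\lambda^{17}\big(\lambda^{17(m-1)}+K^{s-2}\big)\le CR/\lambda,$$

again for $s\ge s_0(m)$. In case (b), Lemma 3.1(iii) bounds this norm by $C(\delta_t^{-m}+\delta_x^{-s})\le CA^sR$. ∎

### 6.3 Proof of Proposition 2.5

By (2.2) and Lemma 6.2, every admissible $\phi$ satisfies

$$(\mathcal Me_p,\phi)=(e_p,\mathcal M\phi)\le C\mathsf K\mathcal Q^{1/2}.$$

The map $t\mapsto\mathcal Me_p(t)$ is continuous in $L^1(D)$. Taking the supremum over fields that are piecewise constant in time, we get

$$\int_{\mathcal I^\circ}\mathcal D_{\chi_I}(\mathcal Me_p(t))\,dt\le C\mathsf K\mathcal Q^{1/2},$$

where $I$ is the good interval containing $t$. The field $e_p$ is bounded by $C$ in $L^{p'}(D_T)$, where $p'=p/(p-1)\ge3/2$. Apply Lemma 6.1 and (5.5) on $\mathcal I^\circ$. By Hölder's inequality, the remaining times contribute at most $C\Gamma^{-1/3}$. Hence

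$$\|\mathbb P\mathcal Me_p\|_{L^1(D_T)}\le C\big(\mathsf K\mathcal Q^{1/2}\big)^{1/2}+C\lambda^{-1/300}. \tag{6.1}$$

**Part (a).** Use choice (a). Here $\mathbb P\mathcal Me_p=\mathcal Me$. Let $\Psi$ have norm one in $H^1(D_T)$ and vanish at $t=0,T$. Then $\|\Psi\|_{L^4(D_T)}\le C$ and $\|\Psi-\mathcal M\Psi\|_{L^2(D_T)}\le C/K$. Therefore

$$|(e,\Psi)|\le C\|\mathcal Me\|_{L^{4/3}(D_T)}+C/K\le C\|\mathcal Me\|_{L^1(D_T)}^{1/2}+C/K.$$

Inserting (6.1) with $\mathsf K=R\lambda^{-1/4}$ proves (a).

**Part (b).** Use choice (b). We first show that $\mathcal M$ removes little of the residual. By Lemma 5.1, a spatial translation of length at most $\delta_x$ changes $u$ in $L^1(D_T)$ by at most

$$2\|v\|_{L^1(D_T)}+\delta_x\|\nabla w\|_{L^1(D_T)}\le C\lambda^{-1/2}+C/A.$$

A time translation of length at most $\delta_t$ changes it by at most $C/A$ on $\mathcal I^\circ$, by (5.7), and by at most $C\Gamma^{-1/2}$ on the remaining times. Translations of the fixed function $h$ are continuous in $L^1$. If $e'$ is a translate of $e$, then Hölder's inequality gives

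$$\|e_p-e_p'\|_{L^1(D_T)}\le C\|e-e'\|_{L^{p/2}(D_T)}.$$

Interpolating between $L^1$ and $L^p$, we conclude that $e_p-\mathcal Me_p\to0$ in $L^1(D_T)$ as $A,R\to\infty$, uniformly in $g$ and $\varepsilon$. By the $L^{3/2}$ bound, this also holds in $L^{5/4}(D_T)$, where $\mathbb P$ is bounded.

Now fix $A$ large, then $R_\delta$ large, then $c_\delta$ small. By (6.1), $\mathbb Pe_p$ becomes as small as we wish in $L^1(D_T)$. By interpolation, the same is true in any fixed $L^r(D_T)$ with $r<p'$. If $p=2$, then $\mathbb Pe_p=e$ and we are done.

For $p>2$ we use the commutator estimate of Iwaniec and Sbordone [9]. Applied to $1-\mathbb P$, which annihilates $e$, it states that, for small $\vartheta>0$ and with $C$ independent of $\vartheta$,

$$\big\|(1-\mathbb P)(|e|^{-\vartheta}e)\big\|_{L^{(p-\vartheta)/(1-\vartheta)}}\le C\vartheta\|e\|_{L^{p-\vartheta}}^{1-\vartheta}.$$

Here and in the next display, norms are over $D_T$. It follows that

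$$\|e\|_{L^{p-\vartheta}}^{p-\vartheta}=(e_p,|e|^{-\vartheta}e)\le\|\mathbb Pe_p\|_{L^{(p-\vartheta)/(p-1)}}\|e\|_{L^{p-\vartheta}}^{1-\vartheta}+C\vartheta\|e\|_{L^{p-\vartheta}}^{p-\vartheta}.$$

Choose $\vartheta\le p-q$ with $C\vartheta\le1/2$ and absorb the last term. Since $(p-\vartheta)/(p-1)<p'$, this proves (b). ∎

## 7 Convergence of the Solution

**Proof of Theorem 1.1.** (a) For $\mathcal T\le C$ the claim follows from (2.1), so let $\mathcal T\ge C$. By (2.1), $R=C\sqrt{\mathcal T}$ bounds $\|g_\tau\|_{\mathcal H}$ on $[0,\mathcal T]$. Also $\varepsilon\le1/\mathcal T\le R^{-8/s}$. The Cauchy–Schwarz inequality gives

$$\frac1{\mathcal T}\int_0^{\mathcal T}R\mathcal Q_\tau^{1/2}\,d\tau\le R\sqrt{\mathcal J_0/\mathcal T}\le C.$$

Now average Proposition 2.5(a) over $[0,\mathcal T]$, and use $\lambda^{-1/600}\le\mathcal T^{-\gamma}$.

(b) Put $R_\tau=R_\delta+\int_0^\tau\mathcal Q_{\tau'}^{1/2}d\tau'$. Then $\|g_\tau\|_{\mathcal H}\le R_\tau\le R_\delta+C\sqrt{\mathcal T}$. For bounded $\mathcal T$ there is nothing to prove. We may thus assume that $\mathcal T$ is so large that $\varepsilon\le R_\tau^{-8/s}$ for all $\tau\le\mathcal T$. By Proposition 2.5(b), $\|u_\tau-h\|_{L^q}>\delta$ implies $R_\tau\mathcal Q_\tau^{1/2}>c_\delta$. The inequalities of Cauchy–Schwarz and Hardy give

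$$\int_1^{\mathcal T}R_\tau\mathcal Q_\tau^{1/2}\,\frac{d\tau}\tau\le R_\delta\mathcal J_0^{1/2}+2\mathcal J_0.$$

Dividing by $c_\delta$ proves the claim. ∎

**Proof of Theorem 1.2.** By (2.1), $\|g^\varepsilon_\tau-g^\varepsilon_{\tau'}\|_{\mathcal H}\le C|\tau-\tau'|^{1/2}$. Since $\mathcal H$ is compactly embedded in $L^2(D_T)$, the Arzelà–Ascoli theorem provides a Leray trajectory. Lemma 2.3 shows that it agrees with the classical one.

Fix a Leray trajectory and a time $\tau$. By Leray's compactness argument, every subsequence of $u_\tau^{\varepsilon_n}$ has a further subsequence that converges in $L^3(D_T)$ to a Leray–Hopf solution with force $g_\tau$. Hence, for $X=H^{-1}$ and for $X=L^q$ with $q<p$,

$$\mathcal E_X(g_\tau)\le\liminf_{n\to\infty}\|u^{\varepsilon_n}_\tau-h\|_{X(D_T)}.$$

The same compactness shows that $\tau\mapsto\mathcal E_X(g_\tau)$ is lower semicontinuous, and so measurable. Fatou's lemma and Theorem 1.1 now give (a). They also show that each set $\{\tau\ge1:\mathcal E_{L^q}(g_\tau)>\delta\}$ has finite logarithmic measure.

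For (b), choose $q_n\uparrow p$ and put $E_n=\{\tau\ge1:\mathcal E_{L^{q_n}}(g_\tau)>1/n\}$. Choose $\tau_n$ so that $E_n\cap[\tau_n,\infty)$ has logarithmic measure at most $2^{-n}$. The set $E=\bigcup_n(E_n\cap[\tau_n,\infty))$ has the required properties.

For (c), take $q=2$ in (b). There are Leray–Hopf solutions $u_\tau$ with force $g_\tau$ that converge to $h$ in $L^2(D_T)$ as $\tau\to\infty$ outside $E$. Then $u_\tau\otimes u_\tau\to h\otimes h$ in $L^1(D_T)$, and we pass to the limit in

$$\mathbb Pg_\tau=\partial_tu_\tau-\nu\Delta u_\tau+\mathbb P\nabla\cdot(u_\tau\otimes u_\tau).\qquad∎$$
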